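\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}

\newcommand{\sD}{\ensuremath{\Sigma\mathrm{D}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\zE}{\mathcal{E}}
\newcommand{\zF}{\mathcal{F}}
\newcommand{\zG}{\mathcal{G}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\intuition}[1]{\smallskip\textit{#1}\smallskip}

\title{The Spearman Footrule with Task Lengths Is Polynomial\\
up to Range Eight and NP-hard at Range Nine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \sD{} rule extends the Spearman footrule to tasks with positive integer lengths: it returns a schedule minimizing the total difference between its completion times and those proposed by the voters. The extension of Kumar and Vassilvitskii also weights each task by its length. Durand (2026) proved that both are NP-hard with few voters, and asked whether the problem becomes easier when the \emph{range} is small, that is, when the voters agree on every completion time up to $r$ time units. We answer this question for both rules. The \sD{} rule can be computed in polynomial time for $r\le 8$, with any number of voters. For $r=9$ and nine voters it is strongly NP-hard, and it has no polynomial-time approximation scheme unless $\mathsf{P}=\mathsf{NP}$. With three voters it is polynomial for $r\le 9$ and strongly NP-hard for $r=12$. It becomes fixed-parameter tractable when the range is combined with the maximum task length. The weighted rule, in contrast, is fixed-parameter tractable in the range alone.
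\end{abstract}

\section{Introduction}

We study the collective scheduling problem~\cite{PRS,DP} when the voters almost agree. In this problem, tasks of different lengths are executed one after the other, each voter proposes an order, and a rule merges the proposals into one schedule. Near agreement is a natural situation. For example, the members of a council may start from a common draft of a works programme, and each may amend it by a few local changes. One expects a consensus to be easy to compute in that case.

With unit lengths, a schedule is a ranking and the problem is rank aggregation. A classical rule is then the Spearman footrule~\cite{DG}, which minimizes the total displacement of the candidates. The \sD{} rule of Pascual, Rzadca and Skowron~\cite{PRS} extends it by measuring the displacement of completion times. The extension of Kumar and Vassilvitskii~\cite{KV} also multiplies the displacement of each task by its length. We measure disagreement by the \emph{range} of the profile, which is the largest difference between two completion times proposed for the same task.

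\medskip
\noindent{\bf Related work.}
With unit lengths, the footrule is an assignment problem~\cite{DKNS}. Durand and Pascual~\cite{DP} proved that \sD{} is NP-hard. Durand~\cite{Durand} obtained hardness with three voters for \sD{} and with four voters for the weighted rule. His reductions use long tasks, and voters who put the same task at opposite ends of the schedule. He therefore proposed the maximum length and the range as parameters that might make the problem tractable.

For the Kemeny rule, the range does help. That rule is NP-hard for four voters~\cite{DKNS} and even for three~\cite{Peters,Madarasi}, but Betzler et al.~\cite{Betzler} showed by dynamic programming that it is fixed-parameter tractable (FPT) in the range. Approximation algorithms for other distances with element weights are given in~\cite{CDN}. In classical scheduling, the maximum length is a standard parameter~\cite{MW}, and the closest analogue of the range is the slack of a time window. Meeting time windows is NP-hard with slack two if the number of machines is unbounded~\cite{Cieliebak}, but it is FPT in the slack and the number of machines~\cite{BNS}. Those windows are constraints, whereas a consensus schedule may put a task far from every proposal. We know of no earlier result on either extension of the footrule parameterized by the range.

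\medskip
\noindent{\bf Our contribution.}
Lengths are positive integers throughout. We write $r$ for the range, $v$ for the number of voters and $\pmax$ for the maximum length.
\begin{itemize}
\item We find the exact range at which \sD{} becomes hard. It is polynomial for $r\le 8$ and any $v$ (Theorem~\ref{thm:easy}). It is strongly NP-hard for $r=9$ and $v=9$, even to approximate within a small constant factor (Theorem~\ref{thm:hard}). So there is not even an XP algorithm for the range unless $\mathsf{P}=\mathsf{NP}$.
\item With three voters, \sD{} is polynomial for $r\le 9$ and NP-hard to approximate within $1.01$ for $r=12$. This strengthens the three-voter theorem of~\cite{Durand}. Moreover, for all fixed $v\ge3$ and small $\varepsilon>0$, a constant range already makes it NP-hard to approximate \sD{} within $2-2/v-\varepsilon$. Returning the best proposal achieves $2-2/v$.
\item The two parameters of~\cite{Durand} suffice together: \sD{} can be computed in time $(2\pmax)^{O(\pmax^2+r)}$ times a polynomial (Theorem~\ref{thm:combined}).
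\item The weighted rule can be computed in time $16^r$ times a polynomial, whatever the lengths and the number of voters (Theorem~\ref{thm:weighted}).
\end{itemize}

The threshold has a simple origin. Carrying one task past a long sequence of unit tasks shifts the whole sequence. Under \sD{} this costs $1$ per voter for each task passed, whatever the length of the carried task. On the other hand, no task can gain more than $r/8$ per voter over its average cost in the proposals. Once $r>8$, it can thus pay to move a task very far, even though all voters agree on its position. The main work is to show that the small profit available at $r=9$ is enough to encode a hard problem, and that with bounded lengths only few tasks travel at the same time.

\medskip
\noindent{\bf Organization of the paper.}
Section~\ref{sec:prelim} defines the rules and the range. Section~\ref{sec:complexity} proves the four theorems. Section~\ref{sec:conclusion} lists some remaining questions.

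\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The set $\J$ contains $n$ tasks, and task $j$ has a positive integer length $p_j$. For $A\subseteq\J$ we write $p(A)=\sum_{j\in A}p_j$, and we put $L=p(\J)$. A \emph{schedule} $S$ is an order of $\J$, executed from time $0$ without idle time or preemption. The completion time of $j$ is $C_j(S)$. A \emph{prefix} of $S$ is the set of its first $i$ tasks, for some $0\le i\le n$. An \emph{inversion} between two schedules is a pair of tasks that they order differently.

Voter $k\in[v]=\{1,\dots,v\}$ proposes a schedule $V_k$, and $d_{j,k}=C_j(V_k)$. The cost of completing $j$ at time $C$ is
\[
f_j(C)=\frac1v\sum_{k=1}^v|C-d_{j,k}|.
\]
The \sD{} rule and the weighted rule minimize, respectively,
\[
D(S)=\sum_{j\in\J}f_j(C_j(S))
\qquad\text{and}\qquad
D_w(S)=\sum_{j\in\J}p_j\,f_j(C_j(S)).
\]
These are the objectives of~\cite{Durand} divided by $v$.

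The \emph{window} of $j$ is $W_j=[\min_k d_{j,k},\,\max_k d_{j,k}]$. The \emph{range} is the largest length of a window. In the proofs, $r\ge1$ is an integer upper bound on the range. Our algorithms accept lengths written in binary, and ``poly'' denotes a polynomial in the input size whose degree does not depend on any parameter.

\section{Computational Complexity}\label{sec:complexity}

We first record three elementary facts. The function $f_j$ is $1$-Lipschitz, with slope $-1$ to the left of $W_j$ and slope $1$ to the right of $W_j$. Next,
\begin{equation}\label{eq:monge}
|s-x|+|s'-x'|\le|s-x'|+|s'-x|\qquad\text{whenever } s\le s' \text{ and } x\le x'.
\end{equation}
Finally, the dynamic program of Held and Karp~\cite{HK} can be restricted to a list of candidate prefixes.

\begin{obs}\label{obs:dp}
Given a family $\mathcal A$ of subsets of $\J$ that contains all prefixes of some optimal schedule, an optimal schedule can be found in time $|\mathcal A|\cdot\mathrm{poly}$. This holds for both $D$ and $D_w$.
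\end{obs}

Indeed, draw an arc from $A$ to $A\cup\{j\}$ whenever $j\notin A$ and both sets are in $\mathcal A$. Give it cost $f_j(p(A)+p_j)$, multiplied by $p_j$ in the weighted case. A shortest path from $\emptyset$ to $\J$ is an optimal schedule.

We begin with the polynomial side of the threshold.

\begin{theorem}\label{thm:easy}
A schedule minimizing $D$ can be computed in polynomial time if the range is at most $8$, for any number of voters. The same holds if there are three voters and the range is at most $9$.
\end{theorem}

\begin{proof}
Let $\bar f_j=\frac1v\sum_k f_j(d_{j,k})$ be the average cost of $j$ in the proposals.

\begin{lemma}\label{lem:gain}
Under either assumption of the theorem, $f_j(C)\ge\bar f_j-1+\dist(C,W_j)$ for all $j$ and $C$.
\end{lemma}

\begin{proof}
Let $F(t)$ be the fraction of voters with $d_{j,k}\le t$. Then
\[
f_j(C)=\int_{-\infty}^{C}F(t)\,dt+\int_{C}^{\infty}(1-F(t))\,dt,
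\qquad
\bar f_j=\int_{-\infty}^{\infty}2F(t)(1-F(t))\,dt .
\]
The times outside $W_j$ contribute $\dist(C,W_j)$ to $f_j(C)$ and nothing to $\bar f_j$. For $t\in W_j$, put $\varphi=\min\{F(t),1-F(t)\}$. The integrand of $\bar f_j$ exceeds that of $f_j(C)$ by at most $2\varphi(1-\varphi)-\varphi=\varphi(1-2\varphi)\le1/8$. With three voters, $\varphi\in\{0,1/3\}$ and the bound improves to $1/9$. In both cases the integral over $W_j$ is at most $1$.
\end{proof}

Fix an optimal schedule $S$. We work with the midpoints $m_j(S)=C_j(S)-p_j/2$. In any schedule, the midpoints of two tasks $i,j$ are at distance at least $(p_i+p_j)/2\ge1$. Let $m_j^-$ and $m_j^+$ be the smallest and largest midpoints of $j$ in the proposals, so that $m_j^+-m_j^-\le r$. For real $t$, let $A(t)=\{j:m_j(S)\le t\}$. These sets are the prefixes of $S$.

Task $j$ is \emph{late at $t$} if $m_j^+\le t<m_j(S)$, and \emph{early at $t$} if $m_j(S)\le t<m_j^-$. In both cases it is \emph{misplaced at $t$}. The times at which $j$ is misplaced form an interval of length $\dist(C_j(S),W_j)$. If this interval is nonempty, one of its endpoints is $m_j(S)$. Let $\nu(t)$ be the number of tasks misplaced at $t$. This function has bounded support and is constant on each interval $[i/2,(i+1)/2)$ with $i\in\mathbb Z$.

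\intuition{One misplaced task already cancels everything that the tasks it passes can gain. So two tasks cannot be misplaced together for long.}

\begin{lemma}\label{lem:overlap}
Let $[a,b)$ be a maximal interval on which $\nu\ge1$. Then $\int_a^b(\nu(t)-1)\,dt\le 8r^3+1$.
\end{lemma}

\begin{proof}
Put $s=a-1/2$, so that $\nu(s)=\nu(b)=0$. The set $M=A(b)\setminus A(s)$ is a contiguous block of $S$, formed by the tasks with midpoint in $[a,b]$. It contains every task that is misplaced somewhere in $[a,b)$. Hence
\begin{equation}\label{eq:block}
|M|\le b-a+1
\qquad\text{and}\qquad
\int_a^b\nu(t)\,dt\le\sum_{j\in M}\dist(C_j(S),W_j).
\end{equation}
Let $S_k$ be obtained from $S$ by ordering $M$ as in $V_k$. For $j\in M$,
\begin{equation}\label{eq:splice}
C_j(S_k)-d_{j,k}=p(\{i\in A(s): i\text{ follows }j\text{ in }V_k\})-p(\{i\notin A(b): i\text{ precedes }j\text{ in }V_k\}).
\end{equation}
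Let $t\in\{s,b\}$, and suppose that $i\notin A(t)$ precedes $i'\in A(t)$ in $V_k$. Neither task is misplaced at $t$, so $m_i^+>t$ and $m_{i'}^-\le t$. It follows that
\[
t-r<m_i(V_k)<m_{i'}(V_k)\le t+r .
\]
Thus $p_i+p_{i'}<4r$. At most $2r$ midpoints of $V_k$ lie in $(t-r,t+r]$, so there are at most $r^2$ such pairs $(i,i')$ for each of the two values of $t$. By~\eqref{eq:splice}, $\sum_{j\in M}|C_j(S_k)-d_{j,k}|\le8r^3$.

Since $S$ is optimal and the $f_j$ are $1$-Lipschitz, we get $\sum_{j\in M}f_j(C_j(S))\le\sum_{j\in M}f_j(d_{j,k})+8r^3$ for every $k$. Averaging over $k$ and applying Lemma~\ref{lem:gain} gives $\sum_{j\in M}\dist(C_j(S),W_j)\le|M|+8r^3$. Now use~\eqref{eq:block}.
\end{proof}

Put $c=8r^3+1$ and fix $t$. At most one task late at $t$ has $m_j^+<t-c$, because two such tasks would give $\nu\ge2$ on an interval of length greater than $c$. Likewise, at most one task early at $t$ has $m_j^->t+c$.

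Compare $A(t)$ with the prefix $\{j:m_j(V_1)\le t\}$ of $V_1$. A task in the symmetric difference is either misplaced at $t$ or satisfies $m_j^-\le t<m_j^+$. With at most two exceptions, it therefore has $|m_j(V_1)-t|\le c+r$. So every prefix of $S$ is obtained from a prefix of $V_1$ by changing the membership of some of the $c+r+1$ tasks on each side of the cut, and of at most two other tasks. As $r\le9$, this describes $O(n^3)$ sets, and Observation~\ref{obs:dp} applies.
\end{proof}

We now show that the bound $8$ cannot be raised.

\begin{theorem}\label{thm:hard}
Even when the lengths are written in unary, it is NP-hard to approximate the minimum of $D$
\begin{enumerate}
\item[(a)] within $1+1/20000$, for nine voters and range at most $9$;
\item[(b)] within $1.01$, for three voters and range at most $12$;
\item[(c)] within any constant $\lambda$ with $1\le\lambda<\left(2-\frac2v\right)\frac{r}{r+3v}$, for $v$ voters and range at most $r$, where $v\ge3$ is fixed and $r$ is a fixed positive multiple of $v$.
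\end{enumerate}
In particular, minimizing $D$ is strongly NP-hard in cases (a) and (b).
\end{theorem}

\begin{proof}
All three reductions start from the following strongly NP-complete problem~\cite{GJ}.

\smallskip
\noindent\textsc{3-Partition}:\\
\textbf{Input:} Positive integers $x_1,\dots,x_{3q}$ and $B$, written in unary, with $\sum_i x_i=qB$.\\
\textbf{Question:} Can the $x_i$ be split into $q$ triplets, each of sum $B$?
\smallskip

In each reduction $r$ and $v$ are constants and $v$ divides $r$. The constants hidden in $O(\cdot)$ depend only on $r$ and $v$. We assume that $q$ exceeds a suitable constant, since smaller instances can be solved by enumeration.

\intuition{We build long sequences of unit tasks that would all like to be shifted by the same amount. Only tasks carried in from outside can shift such a sequence. The last available profit requires three particular tasks to change sides, and there is room for them only if the \textsc{3-Partition} instance has a solution.}

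\paragraph{Zones.}
An instance is described by a \emph{reference schedule} $R$, which need not be a proposal. Tasks of length at least $2$ are called \emph{long}, and every voter keeps them where they are in $R$. The unit tasks are divided into \emph{zones} of consecutive tasks, and the voters only permute tasks inside zones.

Each zone has a parameter $a$, which is a multiple of $r/v$ with $|a|<r/2$. We call it an \emph{$a$-zone}. Number its tasks $0,1,2,\dots$ in the order of $R$. Voter $k$ cuts the zone before each task whose number is congruent to $kr/v$ modulo $r$. In each piece of exactly $r$ tasks, she moves the last $a$ tasks to the front if $a>0$, and the first $|a|$ tasks to the back if $a<0$. She does not change the shorter pieces at the ends of the zone, nor any $0$-zone.

Suppose that $a\ge0$; the other case is the mirror image. Each voter displaces each task by $a$, $0$ or $a-r$, so the range is at most $r$. Consider a task that is not among the first $r$ or the last $r$ tasks of the zone. It lies in a full piece for every voter. As $k$ varies, its position in that piece takes each value of one residue class modulo $r/v$ exactly once. Hence a fraction $a/r$ of the voters displace it by $a-r$, and the others displace it by $a$. The cost of displacing it by $\sigma$ is therefore
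\[
g_a(\sigma)=\Bigl(1-\frac ar\Bigr)|\sigma-a|+\frac ar\,|\sigma-a+r|,
\qquad\text{and}\qquad g_{-a}(\sigma)=g_a(-\sigma).
\]
Let $Y_a$ be the displacement of such a task by a uniformly random voter, so that $g_a(\sigma)=\mathbb E|\sigma-Y_a|$. It has mean $0$ and median $a$. For both signs of $a$, this gives
\begin{equation}\label{eq:g}
g_a(\sigma)\ge|\sigma|\qquad\text{and}\qquad g_a(\sigma)\ge g_a(a)=|a|.
\end{equation}

A schedule is \emph{orderly} if its unit tasks appear in the order of $R$. In an orderly schedule $S$, a long task \emph{crosses} a unit task $u$ if the two are ordered differently in $S$ and in $R$. It crosses \emph{leftwards} if it precedes $u$ in $S$, and \emph{rightwards} otherwise. Let $\kappa(u)$ be the number of long tasks crossing $u$. The displacement $\sigma(u)=C_u(S)-C_u(R)$ is the total length crossing $u$ leftwards minus the total length crossing it rightwards. For $u$ in an $a$-zone, put
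\[
h(u)=g_a(\sigma(u))+\kappa(u),\qquad\text{and let}\qquad \Phi(S)=\sum_{u}h(u).
\]

\begin{lemma}\label{lem:model}
Suppose that there are $m$ long tasks, of total length $\Lambda$, and that at most three zones have a nonzero parameter. Then the minimum of $D$ over all schedules and the minimum of $\Phi$ over orderly schedules differ by at most $m\Lambda+24r^2$.
\end{lemma}

\begin{proof}
For each $a$-zone, draw one copy of $Y_a$. For a task $u$ of that zone, let $X_u$ be $C_u(R)+Y_a$, truncated to the interval between the first and the last completion time of the zone in $R$. Consider the three functions of $C$
\[
f_u(C),\qquad \mathbb E|C-X_u|,\qquad g_a(C-C_u(R)).
\]
They coincide, unless $u$ is among the first $r$ or last $r$ tasks of a zone with $a\ne0$. For these at most $6r$ tasks, each function is within $r$ of $|C-C_u(R)|$. So in any schedule, the three sums over all unit tasks are within $12r^2$ of each other.

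If $u$ precedes $u'$ in $R$, then $X_u\le X_{u'}$ always holds. Take any schedule, and make it orderly by permuting the unit tasks among their time slots. The long tasks do not move, and by~\eqref{eq:monge} the second sum does not increase. Thus the third sum after sorting is at most the first sum before sorting plus $24r^2$.

In an orderly schedule, a long task $j$ crosses unit tasks in one direction only. Its cost $|C_j(S)-C_j(R)|$ is then within $\Lambda$ of the number of unit tasks that it crosses. The total cost of the long tasks is thus within $m\Lambda$ of $\sum_u\kappa(u)$. It follows that $\min\Phi\le\min D+m\Lambda+24r^2$, and that $D(S)\le\Phi(S)+m\Lambda+12r^2$ for orderly $S$.
\end{proof}

\paragraph{A repacking problem.}
We define $5q+3$ objects, each with a pair (value, count). There is an \emph{item} $(x_i,1)$ for each $i\in[3q]$, there are $q$ copies of $\alpha=(B,0)$ and $q$ copies of $\beta=(0,3)$, and there are three more objects
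\[
\hat\alpha=(qB,0),\qquad\hat\beta=(0,3q),\qquad\zeta=(qB,3q).
\]
The \emph{size} of an object is its value plus $4qB+1$ times its count. All values sum to $4qB$, so the total size of a set of objects determines both its total value and its total count.

The objects are placed in $q+4$ bins. Each of the bins $1,\dots,q$ holds one $\alpha$ and one $\beta$. Bin $q+1$ holds all items. Bins $q+2$, $q+3$ and $q+4$ hold $\hat\alpha$, $\hat\beta$ and $\zeta$, respectively. A \emph{repacking} is an assignment of the objects to the bins that preserves the total size in every bin.

\begin{lemma}\label{lem:repack}
For a yes-instance of \textsc{3-Partition}, some repacking has exactly $\hat\alpha$ and $\hat\beta$ in the last bin. For a no-instance, in every repacking the last bin holds either $\zeta$ alone, or at least $q$ objects different from $\zeta$.
\end{lemma}

\begin{proof}
Given a solution, put its triplets in bins $1,\dots,q$ and put $\zeta$ in bin $q+1$. Put the copies of $\alpha$ in bin $q+2$, the copies of $\beta$ in bin $q+3$, and $\hat\alpha,\hat\beta$ in the last bin.

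Conversely, if $\zeta$ is in the last bin then it fills it. Suppose that the last bin holds fewer than $q$ objects and does not hold $\zeta$. Its count is $3q$, so it holds $\hat\beta$. The only other bin that can take $\zeta$ is bin $q+1$, and $\zeta$ fills it. No item is in bin $q+2$, which has count $0$, or in bin $q+3$, which has value $0$. No item is in the last bin, whose count is used up by $\hat\beta$. So all $3q$ items are in bins $1,\dots,q$. Each of these takes at most three items, of total value at most $B$. Both bounds must be tight, which gives a solution of \textsc{3-Partition}.
\end{proof}

\paragraph{The core.}
Put $T=q^4B$, $K=T^2$ and $N=T^3$. Let $c\le r$ be a positive integer, chosen below. Each object of size $s$ becomes a \emph{big} task of length $Ks$, except that $\zeta$ gets length $Ks+c$. Let $\mathcal B_i$ be the big tasks of bin $i$, in any order. The \emph{core} is the sequence
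\[
\mathcal B_1,\ \mathcal U_1,\ \mathcal B_2,\ \mathcal U_2,\ \dots,\ \mathcal B_{q+2},\ \mathcal U_{q+2},\ \mathcal B_{q+3},\ \zG,\ \mathcal B_{q+4}.
\]
Each \emph{separator} $\mathcal U_i$ is a $0$-zone of $K$ tasks, and $\zG$ is a zone of $N$ tasks. Using blocks of unit tasks as separators, together with scaled lengths, is a device taken from~\cite{Durand}.

In each reduction, $R$ consists of the core, of $O(N)$ more unit tasks, and of at most two more long tasks, whose total length is at most $7$. The instance thus has polynomial size in unary. We have $m=O(q)$ and $\Lambda=O(Kq^2B)$, so the error in Lemma~\ref{lem:model} is $O(q^3BT^2)=O(N/q)$.

In an orderly schedule, call a unit task $u$ \emph{balanced} if the big tasks crossing it leftwards and those crossing it rightwards have the same total size. If $u$ is balanced, then $|\sigma(u)|\le c+7$. If it is not, then~\eqref{eq:g} gives $h(u)\ge|\sigma(u)|\ge K-c-7\ge K/2$.

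For a yes-instance, we can \emph{repack the core} as in Lemma~\ref{lem:repack}. Then $\zeta$ crosses $\zG$ leftwards, and $\hat\alpha,\hat\beta$ cross it rightwards. For every $u\in\zG$, this adds $c$ to $\sigma(u)$ and $3$ to $\kappa(u)$. Unit tasks outside the core are not affected. All separator tasks are balanced, so together they contribute $O(q^2K)=O(N/q)$ to $\Phi$. For a no-instance, big tasks cannot cross $\zG$ cheaply.

\begin{lemma}\label{lem:core}
For a no-instance, let $S$ be orderly with $\Phi(S)<TN/2$. Then $h(u)\ge q$ for every $u\in\zG$ that is crossed by a big task.
\end{lemma}

\begin{proof}
If $u$ is not balanced, then $h(u)\ge K/2\ge q$. Assume that it is balanced. Each separator contains a balanced task, since otherwise $\Phi(S)\ge K^2/2=TN/2$. Choose one in each separator. Together with $u$, these tasks cut $S$ into $q+4$ parts. The total size of the big tasks before each cut is the same as in $R$, so the parts define a repacking. Some big task crosses $u$, so the last bin does not consist of $\zeta$ alone. By Lemma~\ref{lem:repack} it holds at least $q$ other objects, and all of them cross $u$.
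\end{proof}

All lower bounds claimed below are constant multiples of $N$. When proving them we may thus assume $\Phi(S)<TN/2$, so that Lemma~\ref{lem:core} applies. We treat the three cases from the simplest to the most delicate.

\paragraph{Case (c).}
Take $c=r/v$. Let $R$ be the core, with $\zG$ a $c$-zone. For a yes-instance, repacking gives $h(u)=g_c(c)+3=c+3$ on $\zG$, so $\min\Phi\le(c+3)N+O(N/q)$. For a no-instance, every $u\in\zG$ has either $h(u)\ge q$ or $h(u)=g_c(0)=(2-2/v)c$. Hence $\min\Phi\ge(2-2/v)cN$. Since $c/(c+3)=r/(r+3v)$, Lemma~\ref{lem:model} gives the claim.

\paragraph{Case (b).}
Take $v=3$, $r=12$ and $c=4$. Let
\[
R=(\,j_4,\ \text{core},\ \zE\,).
\]
Here $j_4$ is a task of length $4$, $\zG$ is a $0$-zone, and $\zE$ is a $(-4)$-zone of $18N$ tasks. Note that $g_{-4}(0)=16/3$.

For a yes-instance, move $j_4$ to the end and repack the core. On $\zE$ we have $\sigma=-4$ and $\kappa=1$, so $h=5$. On $\zG$ we have $\sigma=0$ and $\kappa=4$, so $h=4$. Thus $\min\Phi\le94N+O(N/q)$.

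For a no-instance, take an orderly schedule and $u\in\zE$. Then $h(u)=16/3$ if no task crosses $u$, and $h(u)=5$ if only $j_4$ does. In all other cases $h(u)\ge6$ by~\eqref{eq:g}. If $j_4$ crosses no task of $\zE$, then $\Phi\ge96N$. Otherwise $j_4$ crosses all of $\zG$. Each $u\in\zG$ then has $h(u)=g_0(-4)+1=5$ or $h(u)\ge q$, so $\Phi\ge90N+5N$. Hence $\min\Phi\ge95N$. As $95/94>1.01$, Lemma~\ref{lem:model} gives the claim.

\paragraph{Case (a).}
Take $v=r=9$ and $c=4$.

\intuition{At range $9$, shifting a zone away from its reference position gains at most $10/9$ per task. This pays for one crossing task, and the core needs three. But a zone that was first pushed in the wrong direction has more to gain. We use this twice, raising the gain from $10/9$ to $5/3$, and then to $28/9>3$.}

Let
\[
R=(\,\zE,\ j_5,\ \text{core},\ \zF,\ j_2\,),
\]
where $j_2$ and $j_5$ have lengths $2$ and $5$. The zones are given in the following table.
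\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c|ll}
\text{zone}&\text{parameter}&\text{tasks}&\multicolumn{2}{c}{\text{values used below}}\\ \hline
\zE&2&700N&g_2(2)=2,&g_2(0)=28/9\\
\zF&-3&12N&g_{-3}(-3)=3,&g_{-3}(2)=14/3\\
\zG&1&N&g_1(1)=1,&g_1(-3)=37/9
\end{array}
\]

For a yes-instance, move $j_2$ to the beginning, move $j_5$ to the end, and repack the core. The pair $(\sigma,\kappa)$ is $(2,1)$ on $\zE$, $(-3,2)$ on $\zF$ and $(1,5)$ on $\zG$. The corresponding values of $h$ are $3$, $5$ and $6$. So
\[
\min\Phi\le(2100+60+6)N+O(N/q)=2166N+O(N/q).
\]

For a no-instance, suppose that an orderly schedule has $\Phi<(2166+\frac19)N$. We examine the zones in turn, using~\eqref{eq:g}.
\begin{itemize}
\item Let $u\in\zE$. If no task crosses $u$, then $h(u)=28/9$. If only $j_2$ does, then $h(u)=3$. If a single other task does, then $h(u)\ge6$. If at least two do, then $h(u)\ge4$. So $\zE$ contributes at least $2100N$. If $j_2$ crossed no task of $\zE$, this zone would contribute at least $700N\cdot28/9>2177N$. Hence $j_2$ crosses a task of $\zE$, and therefore it crosses all of $\zG$ and $\zF$ leftwards.

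\item Let $u\in\zF$. If only $j_2$ crosses $u$, then $h(u)=17/3$. If exactly $j_2$ and $j_5$ do, then $h(u)=5$. Otherwise a big task crosses $u$. Then either $u$ is not balanced or $\kappa(u)\ge3$, and in both cases $h(u)\ge6$. So $\zF$ contributes at least $60N$. If $j_5$ crossed no task of $\zF$, we would have $\Phi\ge2100N+68N$. Hence $j_5$ crosses a task of $\zF$, and therefore it crosses all of $\zG$ rightwards.

\item Let $u\in\zG$. If no big task crosses $u$, then $h(u)=g_1(-3)+2=6+\frac19$. Otherwise $h(u)\ge q\ge7$ by Lemma~\ref{lem:core}.
\end{itemize}
The three zones together give $\Phi\ge(2166+\frac19)N$, a contradiction. The ratio $(2166+\frac19)/2166$ equals $1+1/19494$, so Lemma~\ref{lem:model} gives the claim.
\end{proof}

The factor in (c) tends to $2-2/v$ as $r$ grows, and this limit is tight by a folklore argument. For any schedule $S$, the triangle inequality applied to the $v(v-1)$ ordered pairs of distinct voters gives $\frac1v\sum_kD(V_k)\le(2-2/v)D(S)$.

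The reductions use very long tasks. We next show that this is necessary. Bounding the lengths does not keep the tasks near their windows, as the task $j_4$ and the zone $\zE$ of case (b) illustrate. We bound instead the amount of work that is travelling at any given time.

\begin{theorem}\label{thm:combined}
For any number of voters, a schedule minimizing $D$ can be computed in time $(2\pmax)^{O(\pmax^2+r)}\cdot\mathrm{poly}$.
\end{theorem}

\begin{proof}
Write $P=\pmax$, so that $L\le nP$. Times are integers in this proof, and $\log$ is the binary logarithm.

Call a schedule \emph{regular} if $i$ precedes $j$ whenever $p_i=p_j$ and $d_{i,1}+2r\le d_{j,1}$. For such a pair, $d_{i,k}\le d_{j,k}$ for every $k$. If $j$ precedes $i$, exchanging them moves no other task, and by~\eqref{eq:monge} it does not increase $D$. It also reduces the number of inversions with $V_1$. So some optimal schedule is regular.

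Number the tasks of each length $\ell\in[P]$ in the order of $V_1$, and put $w=\lceil2r/\ell\rceil$. In a regular schedule, task number $i$ precedes task number $j$ whenever $j\ge i+w$. A prefix with exactly $k_\ell$ tasks of length $\ell$ therefore contains those numbered at most $k_\ell-w+1$, and none numbered at least $k_\ell+w$. This leaves at most $2(w-1)<4r/\ell$ tasks undecided. Put $\eta=4r\sum_{\ell\le P}1/\ell$.

\begin{obs}\label{obs:regular}
For all $k_1,\dots,k_P$ one can compute a set of at most $\eta$ tasks with the following property. Outside this set, any prefix of a regular schedule with $k_\ell$ tasks of each length $\ell$ agrees with the set formed by the first $k_\ell$ tasks of each length $\ell$ in $V_1$.
\end{obs}

Let $A_t(S)$ be the set of tasks that $S$ completes by time $t$. Counting the times that separate $C_j(S)$ from $d_{j,k}$ gives
\[
D(S)=\sum_{t=0}^{L}c_t(S),\qquad\text{where}\quad c_t(S)=\frac1v\sum_{k=1}^v|A_t(S)\mathbin{\triangle}A_t(V_k)|.
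\]
Let $y^S_\ell(t)$ be the time that $S$ spends on tasks of length $\ell$ during $[0,t]$. Define the \emph{backlog} $z^S_\ell(t)=y^{V_1}_\ell(t)-y^S_\ell(t)$, and note that $\sum_\ell z^S_\ell(t)=0$. We claim that for regular $S$,
\begin{equation}\label{eq:backlog}
\Bigl|c_t(S)-\sum_{\ell}\frac{|z^S_\ell(t)|}{\ell}\Bigr|\le2r+\eta+2\le8rP .
\end{equation}
First, a task in $A_t(V_k)\mathbin{\triangle}A_t(V_1)$ has $d_{j,1}\in(t-r,t+r]$. So $c_t(S)$ is within $2r$ of $|A_t(S)\mathbin{\triangle}A_t(V_1)|$. Next, let $k_\ell$ and $k'_\ell$ count the tasks of length $\ell$ in $A_t(S)$ and $A_t(V_1)$. By Observation~\ref{obs:regular}, the last quantity is within $\eta$ of $\sum_\ell|k_\ell-k'_\ell|$. Finally, each of the two schedules has at most one partly executed task at time $t$. So this sum is within $2$ of $\sum_\ell|z^S_\ell(t)|/\ell$, which proves~\eqref{eq:backlog}.

Fix a regular optimal schedule $S$. Write $z=z^S$, $H(t)=\sum_\ell|z_\ell(t)|$ and $\Gamma=17rP^3$. A \emph{boundary} is the time $0$ or a completion time of $S$.

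\intuition{The backlogs form a flow. If preemption were allowed, we could remove every cycle of this flow. Restoring non-preemption costs a bounded amount per unit of time, so removing cycles is profitable when they carry a lot of flow.}

\begin{lemma}\label{lem:cycles}
Let $a<b$ be boundaries, and let $\theta=(H(a)+H(b))/2$. Then
\[
\sum_{a<t<b}\max\{H(t)-P\theta,\,0\}\le\Gamma\,(b-a).
\]
\end{lemma}

\begin{proof}
Let $\omega(t)$ and $\tau(t)$ be the lengths of the tasks that $V_1$ and $S$ execute in the slot $[t-1,t]$. Then
\begin{equation}\label{eq:conservation}
z_\ell(t)-z_\ell(t-1)=\mathbf 1[\omega(t)=\ell]-\mathbf 1[\tau(t)=\ell].
\end{equation}
Consider the nodes $(\ell,t)$ with $\ell\in[P]$ and $a\le t\le b+1$. For $a\le t\le b$, send $z_\ell(t)$ units of flow from $(\ell,t)$ to $(\ell,t+1)$, where a negative amount means flow in the opposite direction. For $a<t\le b$ with $\tau(t)\ne\omega(t)$, send one unit along a \emph{vertical} arc from $(\tau(t),t)$ to $(\omega(t),t)$. By~\eqref{eq:conservation}, flow is conserved at all nodes with $a<t\le b$. The other nodes are sources or sinks. Since the backlogs sum to zero at times $a$ and $b$, the total supply is $\theta$.

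Cancel directed cycles, one unit at a time, until none is left. The remaining integral flow decomposes into $\theta$ unit paths~\cite{FF}, so no arc carries more than $\theta$. Let $z'_\ell(t)$ be the new flow from $(\ell,t)$ to $(\ell,t+1)$. Then
\begin{equation}\label{eq:reduced}
|z'_\ell(t)|\le\min\{|z_\ell(t)|,\theta\}.
\end{equation}
Also $z'=z$ at times $a$ and $b$, because the corresponding arcs lie on no cycle.

For $a<t\le b$, put $\tau'(t)=\tau(t)$ if a vertical arc at $t$ still carries flow, and $\tau'(t)=\omega(t)$ otherwise. By flow conservation,~\eqref{eq:conservation} holds for $z'$ and $\tau'$. In particular, $\tau'$ and $\tau$ take each value $\ell$ equally often on $(a,b]$. Give the slots with $\tau'(t)=\ell$, from left to right and $\ell$ at a time, to the tasks of length $\ell$ that $S$ executes in $[a,b]$, taken in the order of $S$. Keep $S$ outside $[a,b]$. This is a preemptive schedule whose backlogs on $[a,b]$ are $z'$.

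Let $S'$ order the tasks by their completion times in this preemptive schedule, as in~\cite{PSW}. Tasks of equal length have the same order in $S'$ as in $S$, so $S'$ is regular. At any time $t$, the preemptive schedule has at most one partly executed task of each length. Its finished tasks thus form a prefix of $S'$ of total length $t-\delta$, with $0\le\delta\le P^2/2$. By time $t$, both schedules have executed this prefix and $\delta$ further units of work. Hence $\sum_\ell|z^{S'}_\ell(t)-z'_\ell(t)|\le P^2$ for $a\le t\le b$.

We have $c_t(S')=c_t(S)$ unless $a<t<b$. The optimality of $S$ and~\eqref{eq:backlog} now give
\[
0\le D(S')-D(S)\le\sum_{a<t<b}\Bigl(16rP+P^2-\sum_\ell\frac{|z_\ell(t)|-|z'_\ell(t)|}{\ell}\Bigr).
\]
By~\eqref{eq:reduced}, the inner sum is at least $\frac1P\max\{H(t)-P\theta,0\}$. Since $P(16rP+P^2)\le\Gamma$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:height}
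For all $t$, we have $H(t)\le Q^*$, where $Q^*=18\,\Gamma P^2\cdot2^{\sqrt{2\log L\,\log(3P)}}$.
\end{lemma}

\begin{proof}
We have $H(0)=H(L)=0$, and $|H(t)-H(t-1)|\le2$ by~\eqref{eq:conservation}. Let $\mu(Q)$ be the number of times $t$ with $H(t)>Q$.

Take $Q\ge2P$, and let $I$ be a maximal run of consecutive times with $H>Q$. Let $a$ be the last boundary before $I$ and $b$ the first boundary after $I$. Both are within $P$ of $I$. So $H(a),H(b)\le Q+2P\le2Q$, and $b-a\le|I|-1+2P\le2P|I|$. In Lemma~\ref{lem:cycles}, every $t\in I$ with $H(t)>3PQ$ then contributes at least $PQ$. There are thus at most $2\Gamma|I|/Q$ such times. Summing over all runs gives
\[
\mu(3PQ)\le\frac{2\Gamma}{Q}\,\mu(Q).
\]
With $Q_i=2\Gamma(3P)^i$, this reads $\mu(Q_{i+1})\le(3P)^{-i}\mu(Q_i)$. As $\mu(Q_0)<L$, we get $\mu(Q_i)<L\,(3P)^{-i(i-1)/2}$. For $i=1+\bigl\lceil\sqrt{2\log L/\log(3P)}\,\bigr\rceil$, it follows that $\mu(Q_i)=0$, and $Q_i\le Q^*$.
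\end{proof}

A prefix of $S$ of total length $t$ contains $(y^{V_1}_\ell(t)-z_\ell(t))/\ell$ tasks of length $\ell$. Enumerate $t$, the integer vector $z(t)\in[-Q^*,Q^*]^P$, and the undecided tasks of Observation~\ref{obs:regular}. This lists at most $(L+1)(2Q^*+1)^P2^\eta$ sets, among them all prefixes of $S$. The inequality of arithmetic and geometric means gives
\[
P\sqrt{2\log L\,\log(3P)}\le\log L+\tfrac12P^2\log(3P).
\]
Moreover $\eta=O(r\log(2P))$ and $P\log r=O(P^2+r)$. So the list has size $(2P)^{O(P^2+r)}\,n^2$, and Observation~\ref{obs:dp} completes the proof.
\end{proof}

We finally turn to the weighted rule. Here the cost of carrying a task is proportional to the shift that it produces, and the range alone is enough.

\begin{theorem}\label{thm:weighted}
For any lengths and any number of voters, a schedule minimizing $D_w$ can be computed in time $16^r\cdot\mathrm{poly}$.
\end{theorem}

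\begin{proof}
Number the tasks $1,\dots,n$ in the order of $V_1$, and write $d_j=d_{j,1}$. Among the optimal schedules, let $S$ have the fewest inversions with $V_1$, and write $C_j=C_j(S)$. A \emph{descent} is a pair $(i,j)$ with $i>j$ such that $j$ immediately follows $i$ in $S$.

Exchanging the tasks of a descent makes $j$ complete at $C_j-p_i$ and $i$ at $C_j$. The weighted cost of each task changes by at most $p_ip_j$. If $C_j\le d_i-r$, the cost of $i$ decreases by exactly $p_ip_j$. If $C_j-p_i\ge d_j+r$, the cost of $j$ decreases by exactly $p_ip_j$. Either case would give an optimal schedule with fewer inversions. So every descent satisfies
\begin{equation}\label{eq:descent}
d_i-r<C_j\qquad\text{and}\qquad C_j-p_i<d_j+r .
\end{equation}
Hence $d_i-p_i-d_j<2r$. The left-hand side is the total length of the tasks $j+1,\dots,i-1$, so $i-j\le2r$.

Now let $a>b$ be any two tasks with $a$ before $b$ in $S$. We claim that $a-b\le4r$. Let $(i,j)$ and $(i',j')$ be the first and the last descent in the part of $S$ that runs from $a$ to $b$. Then $i\ge a$ and $j'\le b$. If the two descents coincide, or if $j=i'$, then $i-j'\le4r$. Otherwise $i'$ comes after $j$, and~\eqref{eq:descent} gives
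\[
d_i-r<C_j<C_{j'}-p_{i'}<d_{j'}+r .
\]
In this case $i-j'\le d_i-d_{j'}<2r$. This proves the claim.

A proper prefix of $S$ is therefore determined by the smallest task $b$ that it omits and by its intersection with $\{b+1,\dots,b+4r\}$. There are at most $n\,16^r$ such sets. Adding $\J$ to them, we can apply Observation~\ref{obs:dp}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The range separates the two extensions of the Spearman footrule. The weighted rule is FPT in the range, like the Kemeny rule. The \sD{} rule is polynomial up to range $8$ and strongly NP-hard from range $9$ on, and it is FPT once the maximum length is added to the parameter. In our hard instances the voters agree exactly on every task of length greater than one, and the optimum still moves some of these tasks a long way. This behaviour is worth keeping in mind when choosing between the two rules.

Several questions remain. Our threshold is exact when the number of voters is unrestricted or equal to nine. For three voters, we have not determined the complexity at ranges $10$ and $11$. The constant in the running time of Theorem~\ref{thm:easy} is very large, and a practical algorithm would need a finer version of Lemma~\ref{lem:overlap}. We also do not know whether the exponent $\pmax^2$ in Theorem~\ref{thm:combined} can be lowered.

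\begin{thebibliography}{99}

\bibitem{Betzler}
N.~Betzler, M.~R. Fellows, J.~Guo, R.~Niedermeier, and F.~A. Rosamond.
Fixed-parameter algorithms for Kemeny rankings.
\emph{Theoretical Computer Science}, 410(45):4554--4570, 2009.

\bibitem{BNS}
R.~van Bevern, R.~Niedermeier, and O.~Such\'y.
A parameterized complexity view on non-preemptively scheduling interval-constrained jobs: few machines, small looseness, and small slack.
\emph{Journal of Scheduling}, 20, 2017. arXiv:1508.01657.

\bibitem{CDN}
A.~Carmel, D.~Das, and T.-L. Nguyen.
A scalable and unified framework to weighted rank aggregation.
arXiv:2605.09653, 2026.

\bibitem{Cieliebak}
M.~Cieliebak, T.~Erlebach, F.~Hennecke, B.~Weber, and P.~Widmayer.
Scheduling with release times and deadlines on a minimum number of machines.
In \emph{Proceedings of IFIP TCS}, 2004.

\bibitem{DG}
P.~Diaconis and R.~L. Graham.
Spearman's footrule as a measure of disarray.
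\emph{Journal of the Royal Statistical Society, Series B}, 39(2):262--268, 1977.

\bibitem{Durand}
M.~Durand.
Two NP-hard extensions of the Spearman footrule even for a small constant number of voters.
arXiv:2602.21332, 2026.

\bibitem{DP}
M.~Durand and F.~Pascual.
Collective schedules: axioms and algorithms.
In \emph{Proceedings of SAGT}, pages 454--471, 2022.

\bibitem{DKNS}
C.~Dwork, R.~Kumar, M.~Naor, and D.~Sivakumar.
Rank aggregation methods for the web.
In \emph{Proceedings of WWW}, pages 613--622, 2001.

\bibitem{FF}
L.~R. Ford and D.~R. Fulkerson.
\emph{Flows in Networks}.
Princeton University Press, 1962.

\bibitem{GJ}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}.
W.~H. Freeman, 1979.

\bibitem{HK}
M.~Held and R.~M. Karp.
A dynamic programming approach to sequencing problems.
\emph{Journal of the Society for Industrial and Applied Mathematics}, 10(1):196--210, 1962.

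\bibitem{KV}
R.~Kumar and S.~Vassilvitskii.
Generalized distances between rankings.
In \emph{Proceedings of WWW}, pages 571--580, 2010.

\bibitem{Madarasi}
P.~Madarasi.
The complexity of Kemeny aggregation with three rankings.
arXiv:2607.28588, 2026.

\bibitem{MW}
M.~Mnich and A.~Wiese.
Scheduling and fixed-parameter tractability.
\emph{Mathematical Programming}, 154:533--562, 2015.

\bibitem{PRS}
F.~Pascual, K.~Rzadca, and P.~Skowron.
Collective schedules: scheduling meets computational social choice.
In \emph{Proceedings of AAMAS}, 2018. arXiv:1803.07484.

\bibitem{Peters}
D.~Peters.
Kemeny rank aggregation is NP-hard for three voters.
arXiv:2607.25540, 2026.

\bibitem{PSW}
C.~Phillips, C.~Stein, and J.~Wein.
Minimizing average completion time in the presence of release dates.
\emph{Mathematical Programming}, 82:199--223, 1998.

\end{thebibliography}

\end{document}
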